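# Delete-without-Attributing: Certified Machine Unlearning via Hashed Datamodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Datamodel Matching (Georgiev et al., 2024) unlearns a "forget set" by training many models in advance, using them to estimate what that set contributed, and removing the estimated contribution. The method performs well on neural networks, but it has no guarantee there, and it inherits the cost of data attribution. We show that unlearning can be far cheaper than attribution. With black-box access to training, estimating the contribution of $k\ll n$ out of $n$ examples takes $\Omega(n)$ training runs, even for a linear learner. Yet for *every* learning algorithm with bounded outputs, $\tilde O(k^3)$ runs suffice to unlearn $k$ examples, however large $n$ is. Each run uses most of the data, and none is made after the request arrives. The guarantee is in total variation and holds jointly for $\Theta(n)$ predictions, so it extends to the weights of a fresh model distilled from them. We assume no convexity, stability or accuracy of any datamodel. We assume only that requests are hard to predict, as when they are random members of an arbitrary large subpopulation. We also prove that $\Omega(k^2)$ runs are necessary, and that exponentially many are necessary without an assumption on the requests.

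## 1 Introduction

An unlearning algorithm receives a forget set $F$ of training examples and must produce a model distributed as if $F$ had never been used. For convex models, this can be done quickly and with a proof [GGHM20, NRS21, SAKS21]. For a learning algorithm about which nothing is known, the standard guarantees are expensive. One can give each model a small share of the data, so that $k$ deletions leave most models untouched [BCC+21]. Alternatively, one can train exponentially many models on large subsets, so that one of them avoids $F$.

Georgiev et al. [GRP+24] proposed a third approach. They train thousands of models on random halves of the data and fit a *datamodel* [IPE+22], which predicts model outputs from the training set. On receiving $F$, they predict the outputs of a retrained model and fit a network to those predictions. They present this as a reduction from unlearning to data attribution. One of their experiments suggests that the reduction asks for more than it needs: as more models are trained, attribution keeps improving while unlearning quality levels off. This raises two questions. Can the approach be certified without assumptions on training? And how many training runs does it require?

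The obvious analysis is discouraging. To certify $d$ outputs, one would estimate them accurately and cover the error with Gaussian noise. Noise of constant size per output covers only a mean squared error of order $1/d$. Monte Carlo estimators reach that precision with about $d$ runs, as does the recent sketch of Gunn [Gun26] for stable learners. But $d$ is naturally at least $n$. For instance, the evaluation in [GRP+24] examines forget, retain and validation points.

**This work.** We show that the number of runs need not grow with the dataset. Our scheme, which we call the *hashed datamodel* (HDM), rests on two ideas.

1. **Removing cells.** We hash the examples into $\mathrm{poly}(k)$ cells and fit a datamodel to the cells. To delete $F$, we extrapolate to the removal of every cell that $F$ touches. This discards a small random part of the retained data, and it never requires the contribution of $F$ itself.

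2. **Diluting the error.** With so few runs, the extrapolation error is too large for the noise to cover, and it can reveal a great deal about the data. However, the output depends on the request only through its cells. What the error reveals is therefore shared among the many examples in those cells, and very little of it concerns $F$.

For $d=\Theta(n)$ outputs and $k\le n^{1/3}/\mathrm{polylog}\,n$ deletions, our results are as follows.

| Task | Learner | Forget set | Training runs |
|---|---|---|---|
| Attribution | linear | random | $\Omega(n)$ (Proposition 1) |
| Exact unlearning | linear | arbitrary | $O(k)$ (Proposition 2) |
| **Certified unlearning** | **arbitrary** | **hard to predict** | $\tilde O(k^3)$ (Theorem 3) |
| Certified unlearning | arbitrary | random | $\Omega(k^2)$ (Theorem 5) |
| Certified unlearning | arbitrary | arbitrary | $2^{\Omega(k)}$ (Proposition 6) |

Certified unlearning is thus possible on a budget at which no black-box method can explain more than a vanishing fraction of the forget set's effect.

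Section 2 gives the definitions. Section 3 develops the scheme and states its guarantee. Section 4 gives the lower bounds, and Section 5 discusses limitations. Related work and the main proofs are in the appendices.

## 2 Preliminaries

A *learner* $\mathcal A$ is any randomized map from datasets to the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. For example, $\mathcal A$ may train a network, evaluate it on $d$ fixed inputs, clip the results to $[-1,1]$ and divide by $\sqrt d$. It may also return normalized weights. A *run* is one call to $\mathcal A$. We write $\Pi$ for projection onto $\mathbb B$ and $I(\cdot\,;\cdot)$ for mutual information in nats.

### 2.1 Machine unlearning

A *scheme with $R$ runs* has two stages. The first, $\mathrm{Prep}(S)$, sees the examples of $S$ only as identifiers. It makes at most $R$ runs on adaptively chosen subsets of $S$ and stores a state. The second, $\mathrm{Del}(F)$, makes no runs and returns a vector $Y(S,F)\in\mathbb B$. The model released before any deletion is $Y(S,\emptyset)$.

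Following [SAKS21], we compare the unlearned output with a fresh execution on the retain set.

**Definition 1 (Unlearning error).** For a learner, a dataset $S$ and a random request $F\subseteq S$, the unlearning error is
$$\mathbb E_F\ \mathrm{TV}\big(Y(S,F),\,Y(S\setminus F,\emptyset)\big).$$

The distance is computed with $\mathcal A$, $S$ and $F$ fixed, so a distinguisher may know all three. By Markov's inequality, error $\delta$ gives $(0,\sqrt\delta)$-unlearning for all but a $\sqrt\delta$ fraction of requests.

A constant output has no unlearning error, so we also require accuracy. Let $S_t$ be a uniformly random $t$-subset of $S$.

**Definition 2 (Accuracy).** A scheme is $\varepsilon$-accurate if, for every learner, every dataset $S$ and every target $\mu\in\mathbb B$,
$$\mathbb E\|Y(S,\emptyset)-\mu\|\le\max_{t\ge |S|/2}\mathbb E\|\mathcal A(S_t)-\mu\|+\varepsilon .$$

Our lower bounds use only this weak requirement. Our scheme satisfies a stronger one.

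### 2.2 Deletion requests

We use the smoothed adversaries of online learning [HRS21].

**Definition 3 (Smooth requests).** A random sequence $\mathbf i=(i_1,\dots,i_k)$ in $S$ is $N$-smooth if
$$p_j(i):=\Pr[i_j=i\mid i_1,\dots,i_{j-1}]\le 1/N$$
for every $j$, every $i$ and every history. The request is $F=\{i_1,\dots,i_k\}$, and it is independent of the randomness of the scheme and its runs.

The laws $p_j$ are unknown to the scheme and may depend arbitrarily on the data and the learner. A random $k$-subset of any subpopulation of size $N+k$ is $N$-smooth.

### 2.3 Predictive data attribution

A datamodel predicts $\mathcal A(S')$ from the membership indicators of $S'\subseteq S$. It has *degree $D$* if it is a polynomial of degree at most $D$ in those indicators. Datamodel Matching uses $D=1$. It estimates the effect of $F$ by a sum of per-example coefficients and subtracts that sum from the trained model's outputs.

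## 3 HDM: Unlearning with hashed datamodels

We first show that the effect of $F$ is expensive to estimate. We then show how to avoid estimating it when an exact datamodel exists, and finally remove that assumption.

### 3.1 Motivation: attribution needs $\Omega(n)$ runs

**Proposition 1** (Proof in Appendix C.1). *Let $|S|=n$. There is a distribution over deterministic linear learners with $d=1$ for which the following holds. Let $F$ be a uniform $k$-subset of $S$, and let $\Delta_F=\mathcal A(S)-\mathcal A(S\setminus F)$. Every estimate $\hat\Delta_F$ computed from $F$ and $R$ earlier runs satisfies*
$$\mathbb E(\hat\Delta_F-\Delta_F)^2\ge\Big(1-\frac{R+k}{n}\Big)\,\mathbb E\,\Delta_F^2 .$$

With $o(n)$ runs and $k=o(n)$, nothing does appreciably better than guessing that $F$ had no effect.

### 3.2 An idealized case: exact datamodels

**Proposition 2.** *Suppose that, for each seed $\omega$, the map $S'\mapsto\mathcal A(S';\omega)$ has degree $D$ on subsets of $S$. Let $\beta\in(0,1)$ and $m=\lceil k/\beta\rceil$. A scheme with $(m+1)^D$ runs has zero unlearning error for every $F$ of size at most $k$. Its output is the result of training on a subset of $S\setminus F$ that keeps each retained example with probability at least $1-\beta$.*

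*Proof.* Draw one seed $\omega$ and a uniformly random map $c:S\to[m]$. For $J\subseteq[m]$, let $P(J)=\mathcal A(S\setminus c^{-1}(J);\omega)$. This is a polynomial of degree at most $D$ in the indicators of $J$. By Möbius inversion, its values on sets of size at most $D$ determine it, and Prep computes those values.

Del returns $P(J)$ for a uniformly random $k$-set $J\supseteq c(F)$. By symmetry, $J$ is a uniform $k$-set, and it is independent of the restriction of $c$ to $S\setminus F$. The output therefore has the law of $Y(S\setminus F,\emptyset)$. ∎

Real learners are not polynomials of low degree. Their outputs also contain run-to-run noise, which may itself encode the training data. The full scheme handles both difficulties.

### 3.3 The algorithm

The parameters are a number of cells $m$, a degree $D$, a number of runs $R$, rates $0<\sigma\le\beta\le1/8$ and a noise level $\eta$. For $T,J\subseteq[m]$ and $z\in\{0,1\}^m$, define
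$$\chi_T(z)=\prod_{s\in T}\frac{z_s-(1-\beta)}{\sqrt{\beta(1-\beta)}},\qquad u_T(J)=\prod_{s\in T}\left(\sqrt{\frac{1-\beta}{\beta}}\cdot\frac{\sigma-\mathbf 1[s\in J]}{1-\sigma}\right).$$

**Algorithm 1 (HDM).**

$\mathrm{Prep}(S)$:

1. Independently give each $i\in S$ a uniform cell $c(i)\in[m]$ and a *mask bit* $e_i\sim\mathrm{Bern}(1-\beta)$. Write $S_z=\{i: e_i=1,\ z_{c(i)}=1\}$.
2. For $r=1,\dots,R$, draw $z^r\sim\mathrm{Bern}(1-\beta)^m$ and run $y_r\leftarrow\mathcal A(S_{z^r})$ with a fresh seed.
3. Store $c$ and the datamodel
$$\Psi(J)=\frac1R\sum_{r=1}^R\ \sum_{|T|\le D}u_T(J)\,\chi_T(z^r)\,y_r .$$

$\mathrm{Del}(F)$:

4. Draw $K\sim\mathrm{Bin}(m,\sigma)$. Let $J$ be a uniformly random $K$-subset of $[m]$ containing $c(F)$. If $K<|c(F)|$, let $J$ be a uniformly random $K$-subset instead.
5. Return $\Pi(\Psi(J)+G)$, where $G\sim\mathcal N(0,\frac\eta d I_d)$.

When the output is a normalized list of predictions, step 5 adds noise of variance $\eta$ to each prediction. For $D=1$, the datamodel has the form $\Psi(J)=\psi_0+\sum_{s\in J}\psi_s$. Deletion then adds up $|J|+1$ stored vectors and does not need the dataset.

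### 3.4 The guarantee

**Theorem 3** (Proof in Appendix B). *Fix $k,D,d,N\ge1$, $\beta\in(0,1/8]$ and $\delta,\eta\in(0,1)$. Let*
$$\ell=\Big\lceil\ln\frac{8k}{\delta}\Big\rceil,\qquad h=\frac{2k+8\ell}{\beta},\qquad \Lambda=\max\Big\{\frac1\eta,\ \frac{32\,\ell^2h}{\beta^2\delta^2\eta}\cdot\frac dN\Big\},$$
*and run Algorithm 1 with*
$$m=\lceil h\Lambda^{1/D}\rceil,\qquad R=\lceil(1+h)^D\Lambda^{1+1/D}\rceil,\qquad\sigma=\beta h/m .$$
*Suppose that $N\ge256\,\ell^2km/(\beta\delta)^2$. Then the following hold for every learner and every dataset $S$.*

*(a) For every $N$-smooth request of length $k$, the unlearning error is at most $\delta$.*

*(b) Let $S'$ be the training set of one run, which contains each example with probability at least $1-2\beta$. For every convex $1$-Lipschitz loss $\varphi$ on $\mathbb B$,*
$$\mathbb E\,\varphi(Y(S,\emptyset))\le\mathbb E\,\varphi(\mathcal A(S'))+\sqrt{3\eta}.$$
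*In particular, the scheme is $(8\beta+\sqrt{3\eta})$-accurate.*

Combining the two parts, the unlearned output obeys the bound in (b) on average over $F$, with $S\setminus F$ in place of $S$ and an additional $2\delta$.

**Corollary 4.** *Fix $\beta,\delta,\eta$ and $D$, and let $\tilde O$ hide powers of $\log k$. For $d\ge N/k$, under the condition on $N$ in Theorem 3,*
$$R=\tilde O\big(k^D\,(kd/N)^{1+1/D}\big).$$
*If $d=O(N)$ and $k\le N^{1/3}/\mathrm{polylog}\,N$, a linear datamodel suffices. It uses $\tilde O(k^3)$ runs, stores $\tilde O(k^2)$ vectors, and deletes with $O(kd)$ arithmetic operations in expectation.*

To see where these numbers come from, suppress constants and logarithms. Let $\bar{\mathcal A}_J$ be the mean output of runs that avoid the cells in $J$. Whatever the learner is, $\Psi(J)$ estimates $\bar{\mathcal A}_J$ with mean squared error
$$\Delta\lesssim (k/m)^{D+1}+k^D/R .$$
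The usual Gaussian mechanism would require $d\Delta\ll1$. In our regime $d\Delta$ is large, but it still bounds the information that the output carries about the mask bits in the removed cells.

Each requested example shares its cell with about $N/m$ others that could have been requested instead. We show that only an $m/N$ fraction of the information concerns the mask bits of $F$. Setting those bits to zero therefore barely changes the law of the output, and it turns the execution into one on $S\setminus F$. For $d\approx N$ and $D=1$, the requirement becomes $k^2/m+km/R\ll1$. This holds with $m\approx k^2$ and $R\approx k^3$.

**From outputs to weights.** Total variation cannot increase under post-processing. Suppose that the $d$ outputs are predictions on public inputs, and that a network with a data-independent initialization is trained to match them. Then its weights satisfy Theorem 3(a), for any architecture, size and optimizer.

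## 4 Understanding the cost of unlearning

Proposition 2 handles linear learners with $O(k)$ runs. Arbitrary learners require more, and the ratio $d/N$ in Corollary 4 cannot be removed.

**Theorem 5** (Proof in Appendix C.2). *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le k\le n/8$ and $d\ge C_0n/k$. Suppose that a $0.01$-accurate scheme has unlearning error at most $0.01$ for every learner when $F$ is a uniform $k$-subset of a dataset of size $n$. Then*
$$R\ \ge\ c_0\min\Big\{\frac{k^2d}{n},\ \sqrt{\frac{kd}{\ln(kd)}},\ e^{k/32}\Big\}.$$

The bound applies to adaptive schemes with unlimited storage and computation. For $d=\Theta(n)$ and $k\le(n/\ln n)^{1/3}$, it gives $R=\Omega(k^2)$. While the first term is the smallest, the bound is linear in $d/n$. Corollary 4 approaches this exponent as $D$ grows.

The two factors of $k$ have different sources. First, every useful run contains about the same number of forget examples. Cancelling their effect therefore requires large coefficients, which leave run-to-run noise of energy $k/R$ in the output. Second, a learner can write its training data into that noise in a form that the scheme cannot recognize. A $k/n$ share of the noise then concerns $F$, and this share is detectable unless $(k/R)\,d\,(k/n)=O(1)$.

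Some assumption on the requests is also needed.

**Proposition 6** (Proof in Appendix C.3). *Let $k\le n/2$. A $0.01$-accurate scheme with unlearning error at most $0.01$ for every learner and every fixed $k$-subset of an $n$-example dataset needs $R\ge0.9\,(4/3)^k$.*

## 5 Conclusion and Discussion

Subtracting datamodel coefficients can be made into a certified unlearning method for every bounded learner. For smooth requests, its cost is governed by the size of the request and the number of outputs per example, whereas the cost of attribution grows with the dataset. Several limitations remain.

**The reference model.** HDM is certified against its own execution on the retain set, which approximates an ensemble of subsampled runs. It does not reproduce a single run on all of $S\setminus F$. The framework of [GRP+24] allows ensembles as reference distributions, and our separation from attribution relies on this freedom.

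**Warm starts and stored state.** Datamodel Matching fine-tunes the original network. Our guarantee for weights requires a data-independent initialization, a distinction that also matters empirically [LFI+25]. The guarantee covers one release. It does not cover the stored datamodel or a comparison of releases before and after deletion.

**Total computation.** HDM moves all runs of the learner to before the request and lets the dataset be discarded. It does not save total computation over retraining for one request, and Theorem 5 shows that no scheme in this model does. We have not optimized the constants, which are too large for practical use.

**The exact exponent.** For $d=\Theta(n)$, the optimal number of runs lies between $k^2$ and $k^3$, up to logarithmic factors. We do not know where.

## Appendix A: Related work

**Unlearning through attribution.** The use of precomputed runs and a datamodel to unlearn is due to [GRP+24], whose theory concerns ridge regression. Gunn [Gun26] predicts outputs after deletion to error $\varepsilon$ with overhead $\tilde O(\varepsilon^{-2})$. That result allows arbitrary forget sets and targets the original learner. It differentiates through training and assumes that the Taylor coefficients in the data weights decay. Theorem 3 places no such condition on the learner and restricts the requests instead. Radić et al. [RSS26] lower-bound the information that must be stored for deletion without the retain set, while our lower bounds count training runs.

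**Black-box guarantees.** Sharding [BCC+21] and ensemble ablation [DG24] remove an example by retraining or discarding the models that saw it. Steinke and Steinke [SS26] use covering designs to make black-box statistics differentially private, and they prove nearly matching lower bounds. Proposition 6 is a simple analogue of their covering argument. Soloff et al. [SBW24] show that bagging stabilizes any bounded learner. Transferring a guarantee from predictions to a student network follows [PAE+17].

**Techniques.** Saunshi et al. [SGBA23] identified datamodels with Fourier coefficients. Lemma 7 is a standard calculation in that framework, using the estimator of [LMN93]. Grouping examples to reduce the cost of attribution appears in [LSZ+24]. Bounding a black box's information leakage through its variance is the method of PAC privacy [XD23]. Our dilution argument is related in spirit to amplification by shuffling [FMT21], although no example here passes through a private mechanism. The first half of the proof of Theorem 5 is a fingerprinting argument [BUV14, DSS+15].

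## Appendix B: Analysis of HDM

### B.1 Extrapolation error

Fix $c$ and $e$, and let $f(z)=\mathbb E\,\mathcal A(S_z)$, with the expectation over the learner's seed. Let $\pi_J$ be the product law on $\{0,1\}^m$ with $z_s=0$ for $s\in J$ and $z_s\sim\mathrm{Bern}(\frac{1-\beta}{1-\sigma})$ otherwise. Define
$$\bar{\mathcal A}_J=\mathbb E_{z\sim\pi_J}f(z).$$
This vector lies in $\mathbb B$ and does not depend on the mask bits in the cells of $J$.

Call $J$ *$\sigma$-random* if it contains each cell independently with probability $\sigma$. Averaging $\pi_J$ over a $\sigma$-random $J$ gives $\mathrm{Bern}(1-\beta)^m$.

**Lemma 7.** *If $J$ is $\sigma$-random and independent of the runs, then*
$$\mathbb E\|\Psi(J)-\bar{\mathcal A}_J\|^2\le\Delta:=(h/m)^{D+1}+(1+h)^D/R .$$

*Proof.* The $\chi_T$ form an orthonormal basis under $\mathrm{Bern}(1-\beta)^m$. Write $f=\sum_T\hat f_T\chi_T$, so that $\sum_T\|\hat f_T\|^2\le1$. Direct calculation gives $\mathbb E_{\pi_J}\chi_T=u_T(J)$. Hence $\bar{\mathcal A}_J=\sum_Tu_T(J)\hat f_T$.

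The variables $u_{\{s\}}(J)$ are independent and centered, with variance
$$\lambda=\frac{(1-\beta)\sigma}{\beta(1-\sigma)}\le\frac hm\le1 .$$
The $u_T(J)$ are therefore orthogonal, with $\mathbb E\,u_T(J)^2=\lambda^{|T|}$.

Given $J$, the mean of $\Psi(J)$ is $\sum_{|T|\le D}u_T(J)\hat f_T$. The expected squared bias is thus
$$\sum_{|T|>D}\lambda^{|T|}\|\hat f_T\|^2\le\lambda^{D+1}.$$
Since $\|y_r\|\le1$, the variance given $J$ is at most $R^{-1}\sum_{|T|\le D}u_T(J)^2$. Its expectation is $R^{-1}\sum_{j\le D}\binom mj\lambda^j\le(1+h)^D/R$. ∎

The parameters of Theorem 3 give
$$\Delta\le2\Lambda^{-1-1/D}\le2\eta,\qquad m\Delta\le4h/\Lambda .\tag{1}$$

### B.2 Dilution

We twice exchange the order in which two objects are sampled. The next lemma bounds the cost of doing so.

**Lemma 8.** *Let $P$ and $\tilde P$ be probability distributions on a finite set, and let $P'$ be a measure of mass at most one. Suppose that $P=P'\prod_{j=1}^kZ_j$ on the support of $P$, where the $Z_j$ are positive and*
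$$\mathbb E_PZ_j\le1+\epsilon,\qquad P(Z_j<1/2)\le4\epsilon .$$
*Suppose also that $\tilde P=P'$ at the points of that support where all $Z_j\ge1/2$. Then $\mathrm{TV}(P,\tilde P)\le3\sqrt{k\epsilon}$.*

*Proof.* Put the missing mass of $P'$ on a new point. By Jensen's inequality, $\mathrm{KL}(P\|P')=\sum_j\mathbb E_P\ln Z_j\le k\epsilon$. Pinsker's inequality then gives
$$\mathrm{TV}(P,\tilde P)=\sum(P-\tilde P)_+\le\sqrt{k\epsilon/2}+4k\epsilon .$$
This implies the claim when $3\sqrt{k\epsilon}<1$, and otherwise the claim is trivial. ∎

**Lemma 9 (Dilution).** *Let $E=(E^1,\dots,E^k)$ be arrays in $\{0,1\}^S$ whose entries are all independent, with $\Pr[E^j_i=0]=\beta_j\ge b$. Let $\mathbf i$ be an independent $(1/\theta)$-smooth sequence. Let $Y$ be the output of a channel applied to $E$. Let $Y^*$ be the output of the same channel after $E^j_{i_j}$ is set to zero for every $j$. Then*
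$$\mathrm{TV}\big((\mathbf i,Y),(\mathbf i,Y^*)\big)\le\frac1b\Big(5\sqrt{k\theta}+\sqrt{\theta\,I(E;Y)/2}\Big).$$

*Proof.* Let $\nu$ be the law of $E$, and put
$$x_j(i)=\frac{\mathbf 1[E^j_i=0]}{\beta_j},\qquad Z_j=\sum_ip_j(i)x_j(i).$$
For each history $i_{<j}$, the variable $Z_j$ has mean $1$ and variance at most $\theta/b$ under $\nu$.

*Step 1: choose the requests after the arrays.* The joint law of $\mathbf i$ and the modified arrays is
$$Q=\nu(E)\prod_jp_j(i_j)x_j(i_j).$$
Define a second law $\tilde Q$ by drawing $E\sim\nu$ and then drawing each $i_j$ in turn with probabilities $p_j(i)w_j(i)$. Here $w_j=x_j/Z_j$ if $Z_j\ge1/2$, and $w_j\equiv1$ otherwise.

Under $Q$, given $(i_{<j},E^{<j})$, the array $E^j$ has density $Z_j$ relative to its law under $\nu$. Hence $\mathbb E_QZ_j\le1+\theta/b$, and Chebyshev's inequality gives $Q(Z_j<1/2)\le2\theta/b$. The measure $Q/\prod_jZ_j$ on the support of $Q$ has mass at most one. Lemma 8 yields
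$$\mathrm{TV}(Q,\tilde Q)\le3\sqrt{k\theta/b}.\tag{2}$$

*Step 2: bound the dependence under $\tilde Q$.* Apply the channel to $E$ under $\tilde Q$. The output $Y$ has its original marginal law. Let $\mathcal K$ be the KL divergence of the resulting law of $(\mathbf i,Y)$ from the original law, under which $\mathbf i$ and $Y$ are independent.

Set $U_j=(i_{<j},E^{<j},Y)$. Given $U_j$, the probability that $i_j=i$ is $p_j(i)\,\mathbb E[w_j(i)\mid U_j]$. The chain rule, convexity of KL and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathcal K\le\sum_j\mathbb E\sum_ip_j(i)\big(\mathbb E[w_j(i)\mid U_j]-1\big)^2\le2\sum_j(A_j+B_j),$$
where
$$A_j=\mathbb E\sum_ip_j(i)\big(\mathbb E[x_j(i)\mid U_j]-1\big)^2,\qquad B_j=\mathbb E\sum_ip_j(i)\big(w_j(i)-x_j(i)\big)^2 .$$

For $A_j$, use $p_j\le\theta$, Pinsker's inequality for each bit, and independence of the bits:
$$A_j\le\frac{\theta}{2b^2}\sum_iI(E^j_i;U_j)\le\frac{\theta}{2b^2}\,I(E^j;U_j).$$
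The history $i_{<j}$ is generated from $E^{<j}$ with fresh randomness, so $I(E^j;U_j)=I(E^j;Y\mid E^{<j})$. These terms sum over $j$ to $I(E;Y)$.

For $B_j$, consider two cases. If $Z_j\ge1/2$, the inner sum equals $(1-Z_j)^2/(\beta_jZ_j)$. If $Z_j<1/2$, it equals $1-2Z_j+Z_j/\beta_j\le1/b$. In both cases it is at most $4(1-Z_j)^2/b$. Under $\tilde Q$, the array $E^j$ is independent of $i_{<j}$, so $B_j\le4\theta/b^2$.

Altogether, $\mathcal K\le\theta\,(I(E;Y)+8k)/b^2$. Pinsker's inequality, (2) and the triangle inequality finish the proof. ∎

### B.3 Proof of Theorem 3

**Step 1: express retraining through the mask bits.** Fix $F$ and let $Y=Y(S,F)$. Let $Y^*$ be the output of the same execution with $e_i$ replaced by zero for all $i\in F$.

The runs behind $Y^*$ depend on $c$ and $e$ only through their restrictions to $S\setminus F$. The set $J$ is independent of these restrictions. Its size is binomial and its law is invariant under permutations of the cells, so it is $\sigma$-random. Therefore $Y^*$ has exactly the law of $Y(S\setminus F,\emptyset)$. The unlearning error equals $\mathrm{TV}((\mathbf i,Y),(\mathbf i,Y^*))$.

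**Step 2: give each request its own array.** Write $a_j=c(i_j)$, and let $t_j$ be the number of indices $j'$ with $a_{j'}=a_j$. Draw arrays $E^j\in\{0,1\}^S$ with independent entries, each equal to zero with probability
$$\beta_j=1-(1-\beta)^{1/t_j}\ge\beta/t_j .$$
For an example in one of the cells $a_1,\dots,a_k$, set $e_i=\prod_{j:a_j=c(i)}E^j_i$. Draw the other mask bits directly.

The resulting mask bits are independent $\mathrm{Bern}(1-\beta)$ variables, independent of $(c,a,\mathbf i)$. Setting every $E^j_{i_j}$ to zero turns $Y$ into $Y^*$. We regard this construction, with $J$ obtained by padding $\{a_1,\dots,a_k\}$ as in step 4 of the algorithm, as defining $Y$ and $Y^*$ from any triple $(c,a,\mathbf i)$.

**Step 3: choose the cells before the requests.** Let $P$ be the true law of $(c,a,\mathbf i)$, and put
$$Z_j=m\sum_{i:\,c(i)=a_j}p_j(i).$$
Define $\tilde P$ as follows. Draw $c$, and independently draw $a$ uniformly from $[m]^k$. Then, for each $j$ in turn, draw $i_j$ from $p_j$ conditioned on cell $a_j$ if $Z_j\ge1/2$, and from $p_j$ otherwise. On histories of probability zero, define $p_j$ to be any law bounded by $1/N$.

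Under $P$, condition on $\mathbf i$ and $c(i_j)$. The other cell labels remain independent and uniform. Thus $Z_j$ has conditional mean in $[1,1+m/N]$ and conditional variance at most $m/N$, so $P(Z_j<1/2)\le4m/N$. The measure $P/\prod_jZ_j$ has mass at most one, and it agrees with $\tilde P$ when all $Z_j\ge1/2$. By Lemma 8,
$$\mathrm{TV}(P,\tilde P)\le3\sqrt{km/N}.$$
Replacing $P$ by $\tilde P$ changes the distance in Step 1 by at most $6\sqrt{km/N}$.

We now work under $\tilde P$. Given $(c,a)$, the sequence $\mathbf i$ is $(1/\theta)$-smooth with $\theta=2m/N$. Also, $J$ is $\sigma$-random and independent of $c$, $e$ and the runs, so Lemma 7 applies.

**Step 4: bound the information.** Let $\Xi$ consist of $c$, $a$, $J$, the vectors $z^r$, the learner's seeds, and the mask bits outside the cells $a_1,\dots,a_k$. Call $\Xi$ *good* if $|J|\ge k$ and every $t_j\le\ell$.

We have $\mathbb E|J|=2k+8\ell$ and $m\ge16k$. A Chernoff bound and a union bound give
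$$\Pr[\Xi\text{ is not good}]\le e^{-\ell}+\binom{k}{\ell+1}m^{-\ell}\le(k+1)e^{-\ell}\le\delta/4 .$$

Fix a good value $\xi$ of $\Xi$. Then $J$ contains every $a_j$, so $\xi$ determines $\bar{\mathcal A}_J$. Mutual information is at most the expected KL divergence to any fixed law, and projection cannot increase it. Comparing with $\mathcal N(\bar{\mathcal A}_J,\frac\eta dI_d)$ gives
$$I(E;Y\mid\Xi=\xi)\le\frac d{2\eta}\,\mathbb E\big[\|\Psi(J)-\bar{\mathcal A}_J\|^2\,\big|\,\Xi=\xi\big].$$

**Step 5: combine the bounds.** Given a good $\xi$, Lemma 9 applies with $b=\beta/\ell$ and $\theta=2m/N$. Average over $\xi$, using Jensen's inequality and Lemma 7. The unlearning error is at most
$$\frac\delta4+6\sqrt{\frac{km}N}+\frac{5\ell}\beta\sqrt{\frac{2km}N}+\frac\ell\beta\sqrt{\frac{m\,d\,\Delta}{2\eta N}}.$$
Since $\ell/\beta\ge8$, the two middle terms total at most $\frac{8\ell}\beta\sqrt{km/N}$. This is at most $\delta/2$ by the assumption on $N$. By (1) and the definition of $\Lambda$, the last term is at most $\delta/4$. This proves (a).

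**Step 6: accuracy.** With an empty request, $J$ is $\sigma$-random and independent of Prep. Projection does not increase the distance to $\bar{\mathcal A}_J$, so Lemma 7 and (1) give
$$\mathbb E\|Y(S,\emptyset)-\bar{\mathcal A}_J\|^2\le\Delta+\eta\le3\eta .$$
By convexity, $\mathbb E\varphi(\bar{\mathcal A}_J)\le\mathbb E\varphi(\mathcal A(S'))$. This proves the inequality in (b).

Given its size, $S'$ is a uniform subset of $S$. Markov's inequality gives $\Pr[|S'|<|S|/2]\le4\beta$. Taking $\varphi=\|\cdot-\mu\|$, which is at most $2$ on $\mathbb B$, proves the last claim. ∎

## Appendix C: Lower bounds

### C.1 Proof of Proposition 1

Draw $\xi$ uniformly from the sphere of radius $n^{-1/2}$ in $\mathbb R^n$, and let $\mathcal A(S')=\sum_{i\in S'}\xi_i$. Then $|\mathcal A|\le1$ and $\mathbb E\Delta_F^2=k/n^2$.

We may assume that $R<n$ and, by adding runs, that the queried indicator vectors span a subspace $V$ of dimension $R$. Let $\xi_\perp$ be the component of $\xi$ in $V^\perp$. By rotation invariance and induction on the runs, $\xi_\perp$ is uniform on a sphere in $V^\perp$ given the answers, and $\mathbb E\|\xi_\perp\|^2=(1-R/n)/n$.

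Given the answers and $F$, the variance of $\Delta_F$ is therefore
$$\frac{\|\xi_\perp\|^2\,\|P_{V^\perp}\mathbf 1_F\|^2}{n-R}.$$
The set $F$ is independent of the runs, and $\mathbb E\,\mathbf 1_F\mathbf 1_F^\top\succeq\frac kn(1-\frac kn)I_n$. The expected conditional variance is thus at least $(1-\frac Rn)(1-\frac kn)\,k/n^2$. No estimator has smaller mean squared error. ∎

### C.2 Proof of Theorem 5

Accuracy requires $R\ge1$. Suppose that $R$ is below the stated bound. We take $C_0$ sufficiently large and $c_0$ sufficiently small.

**The learner.** Let $t=\lceil(n-k)/2\rceil$, $\kappa=0.01$ and $H=100R^2$. Then
$$n/4\le t\le n/2,\qquad k\le t/2,\qquad 3/2\le(n-k)/t\le2 .$$
Draw independent $\mathcal N(0,I_d/d)$ vectors $\mu$, $\xi_i$ and $\zeta_{i,g}$, for $i\in S$ and $g\in[H]$. Each value of these vectors defines a learner.

On a set of fewer than $t$ examples, the learner returns $0$. Otherwise it draws a uniform $t$-subset $Q$ of its input and a uniform *tag* $g\in[H]$, and returns
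$$\Pi\Big(\mu+\frac\kappa{\sqrt t}\sum_{i\in Q}(\xi_i+\zeta_{i,g})\Big).$$

Write $Y=Y(S,F)$ and $Y'=Y(S\setminus F,\emptyset)$. Any event defined by the Gaussian vectors, $F$ and the output has probabilities under $Y$ and $Y'$ that differ by at most $0.01$. Given $F$, the output $Y'$ depends only on independent coins and on the vectors not indexed by $F$.

We may assume that Prep makes exactly $R$ runs, all on sets of size at least $t$. Let $Q_r$ and $g_r$ be the subset and tag of run $r$. Define
$$\bar\zeta_r=\frac1{\sqrt t}\sum_{i\in Q_r}\zeta_{i,g_r},\qquad X_r=|Q_r\cap F|,\qquad x_0=\frac{kt}n\ge\frac k4,\qquad q_r=1-\frac{X_r}{x_0}.$$

Since $F$ is independent of Prep, each $X_r$ is hypergeometric with mean $x_0$ and variance at most $k/4$. Thus $\mathbb Eq_r^2\le4/k$. Hoeffding's inequality gives $\Pr[X_r<k/8]\le e^{-k/32}$. Hence, with probability at least $0.97$,
$$\text{the tags are distinct},\qquad\sum_rq_r^2\le\frac{400R}k,\qquad\min_rX_r\ge\frac k8 .\tag{3}$$

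**Step 1: the output retains run-to-run noise.** On uniformly random subsets of $S\setminus F$ of any size at least $t$, the learner's output has the same law. Its expected distance from $\Pi\mu$, averaged over the Gaussian vectors, is at most $\sqrt2\kappa$. Also, $\mathbb E\|\mu-\Pi\mu\|\le\sqrt{2/d}$. Accuracy and the unlearning guarantee give
$$\mathbb E\|Y-\mu\|\le\sqrt2\kappa+0.01+0.02+\sqrt{2/d}\le0.05 .$$
With probability at least $0.79$, both $\|Y-\mu\|\le1/4$ and $\|\mu\|\ge0.95$. In that case $\langle Y,\mu\rangle\ge0.6$.

Now decompose
$$\mu=W+\frac1\kappa\sum_rq_r\bar\zeta_r+V,\qquad\text{where }\ W=\frac{\sqrt t}{\kappa x_0}\sum_{i\in F}\xi_i$$
and $V$ is the remainder. We show that $Y$ has small inner product with both $W$ and $V$.

Given $F$, the vector $W$ is independent of $Y'$. Hence
$$\mathbb E\langle Y',W\rangle^2\le\frac{tk}{\kappa^2x_0^2d}\le\frac{4n}{\kappa^2kd}\le10^{-4}.$$
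It follows that $\Pr[|\langle Y,W\rangle|>0.1]\le0.02$.

For $V$, reveal $F$, all coins of the scheme and the learner, and the unprojected answers to the runs. These determine $Y$. Both $V$ and the answers are linear combinations of the underlying Gaussian vectors. When the tags are distinct, the inner product of the coefficients of $V$ with those of answer $r$ is
$$1-X_r/x_0-q_r=0 .$$
After linear functionals of an isotropic Gaussian are revealed adaptively, its component orthogonal to them keeps its original law, by induction on the functionals. So $V$ is conditionally centered and isotropic, and
$$\mathbb E\big[\langle Y,V\rangle^2\,\mathbf 1[\text{tags distinct}]\big]\le\frac1d\Big(1+\frac{4n}{\kappa^2k}+\frac{4R}{\kappa^2k}\Big)\le10^{-4}.$$
The probability that the tags are distinct and $|\langle Y,V\rangle|>0.1$ is thus at most $0.01$.

Combining these estimates, there is an event $\mathcal E$ of probability at least $0.73$ on which (3) holds and $\sum_rq_r\langle Y,\bar\zeta_r\rangle\ge0.4\kappa$. Put $\gamma_r=\sqrt d\,\langle Y,\bar\zeta_r\rangle$. By Cauchy–Schwarz, on $\mathcal E$,
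$$\sum_r\gamma_r^2\ge c_1\frac{kd}R\tag{4}$$
for an absolute constant $c_1>0$.

**Step 2: a test.** For an output $y$ and a tag $g$, define
$$a_g=\sqrt{\frac dt}\sum_{i\notin F}\langle y,\zeta_{i,g}\rangle,\qquad b_g=\sqrt{\frac dk}\sum_{i\in F}\langle y,\zeta_{i,g}\rangle .$$
Let $\tau=2\sqrt{\ln(200H)}$, and call $g$ *flagged* if $|a_g|>5\tau$. Set
$$M=\Big(\sum_{g\text{ flagged}}a_g^2\Big)^{1/2},\qquad\Gamma(y)=\frac1M\sum_{g\text{ flagged}}a_gb_g,$$
with $\Gamma(y)=0$ if no tag is flagged.

For $y=Y'$, condition on $F$, $Y'$ and all the $a_g$. The $b_g$ are then independent centered Gaussians of variance at most one. Therefore
$$\Pr[\Gamma(Y')>3]\le0.01 .\tag{5}$$

**Step 3: the test detects $Y$.** Take $y=Y$. Condition on $F$, the coins, $\mu$, the $\xi_i$ and the $\bar\zeta_r$, at a value for which $\mathcal E$ holds. This fixes $Y$. The vectors belonging to different tags remain independent. Those of an unused tag keep their original law, and those of tag $g_r$ are conditioned only on $\bar\zeta_r$.

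For $g=g_r$, the vector $(\sqrt d\,\langle Y,\zeta_{i,g}\rangle)_{i\in S}$ is thus Gaussian with mean $\gamma_r\mathbf 1_{Q_r}/\sqrt t$ and covariance $\|Y\|^2(I_n-\mathbf 1_{Q_r}\mathbf 1_{Q_r}^\top/t)$. It follows that
$$\tfrac12\|Y\|^2\le\operatorname{Var}a_g\le2,\qquad|\operatorname{Cov}(a_g,b_g)|\le\|Y\|^2\frac{X_r}{\sqrt{kt}} .$$
Regressing $b_g$ on $a_g$ gives
$$a_g=\Big(1-\frac{X_r}t\Big)\gamma_r+a'_g,\qquad b_g=\frac{X_r}{\sqrt{kt}}\,(\gamma_r+\rho_ra'_g)+b'_g,\qquad|\rho_r|\le2 .$$
Here the $a'_g$ and $b'_g$ are mutually independent centered Gaussians, of variances at most $2$ and $1$ respectively. For an unused tag, set $a'_g=a_g$ and $b'_g=b_g$.

With probability at least $0.99$, every $|a'_g|$ is at most $\tau$. Assume this. Then only used tags are flagged. For a flagged tag $g=g_r$, the number $\gamma_r+\rho_ra'_g$ has the sign of $a_g$ and magnitude at least $|a_g|-3\tau\ge0.4|a_g|$. Using $X_r\ge k/8$, we obtain
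$$\Gamma(Y)\ge\frac M{20}\sqrt{\frac kn}+\frac1M\sum_{g\text{ flagged}}a_gb'_g .\tag{6}$$
Given all the $a_g$, the last term is a centered Gaussian of variance at most one.

It remains to bound $M$ from below. If $|\gamma_r|>12\tau$, then $|a_{g_r}|\ge|\gamma_r|/2-\tau$. Such a tag is flagged and satisfies $|a_{g_r}|\ge|\gamma_r|/3$. By (4),
$$M^2\ge\frac19\Big(c_1\frac{kd}R-144\,\tau^2R\Big)\ge\frac{c_1kd}{18R}.$$
The second inequality uses $R\le c_0\sqrt{kd/\ln(kd)}$ and $\tau^2=O(\ln(kd))$.

Since $R\le c_0k^2d/n$, the first term of (6) is at least $6$ when $c_0$ is small. Hence
$$\Pr[\Gamma(Y)>3]\ge0.73\cdot0.98>0.7 .$$
Together with (5), this contradicts the unlearning guarantee. ∎

### C.3 Proof of Proposition 6

Fix a unit vector $v$. Draw a uniform $k$-subset $F$ and a uniform sign $s$. Let $\mathcal A(S')=sv$ if $S'\cap F=\emptyset$ and $|S'|\ge(n-k)/2$, and let $\mathcal A(S')=0$ otherwise. Accuracy on $S\setminus F$ and the unlearning guarantee imply $\mathbb E\|Y(S,F)-sv\|\le0.03$.

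Consider the sets that Prep queries when every answer is zero. They are independent of $F$. Each one of size at least $(n-k)/2\ge n/4$ avoids $F$ with probability at most $(3/4)^k$. If none of these avoids $F$, all answers are zero. The output is then independent of $s$, and its expected distance from $sv$ is at least $1$. Therefore $0.03\ge1-R\,(3/4)^k$. ∎
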